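\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}{Problem}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\EE}{\mathbb E}
\newcommand{\LL}{\mathcal L}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\Ta}{T_{\mathrm{add}}}
\newcommand{\Tr}{T_{\mathrm{rel}}}

\title{PAC Top-$k$ Selection from Listwise Queries:\\ Tight Bounds and Exact Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how many adaptive $l$-wise queries are needed for PAC (probably approximately correct) selection of the top $k$ out of $n$ items under the multinomial logit (MNL) model. For every list size $l$, the worst case sample complexity is $\Theta(\epsilon^{-2}(n\log(k/\delta)+l\log l))$. This improves both the lower bound and the upper bound of Ren, Liu and Shroff, answers their open problem, and needs no bound on the ratios of the preference scores. It also closes the gap left by Saha and Gopalan for $k=1$. We extend the result to top-$m$ feedback and to a relative error guarantee. For winner feedback and a wide asymptotic regime, we then find the exact leading constants of both terms, and prove that the two terms add. Our lower bounds apply to all adaptive algorithms.
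\end{abstract}

\section{Introduction}
Search engines, online shops and crowdsourcing platforms learn preferences by displaying several items and recording the one that a user picks. The platform chooses which items to display, but the layout of the page usually fixes their number $l$. A basic task is to find $k$ nearly best items from few displays.

Ren, Liu and Shroff \cite{RLS18} studied this task under the MNL model, with tolerance $\epsilon$ and error probability $\delta$. Assuming bounded score ratios, they proved that $\Omega(\frac n{\epsilon^2}\log\frac k\delta)$ queries are necessary and $O(\frac n{\epsilon^2}\log\frac{k+l}\delta)$ are sufficient. They asked whether the lower bound is tight for general $l$. We show that neither bound is tight in general, and that the answer is
\begin{equation}\label{eq:order}
\Theta\Big(\frac{n\log(k/\delta)+l\log l}{\epsilon^2}\Big).
\end{equation}
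For constant $k$ and $\delta$, this lowers the earlier upper bound by a factor of order $\log n$ at $l=\sqrt n$, and raises the earlier lower bound by such a factor at $l=n/2$.

We also go beyond the order of growth. Let $\rho=1/(1-\epsilon)$. In the regime described in Section~\ref{sec:PF}, the sample complexity is
\begin{equation}\label{eq:sharp}
(1+o(1))\left[\frac{n\log(k/\delta)}{l\log\big(1+\frac{\rho-1}{l}\big)-\log\rho}+\frac{l\log n}{\rho\log\rho-\rho+1}\right].
\end{equation}
The first term pays for ruling out the weak items. The second pays for confirming a strong one: an item can fill only one of the $l$ slots, so evidence about it arrives slowly even if it is displayed every time.

\section{Problems Formulation}\label{sec:PF}
Each item $i\in[n]$ has an unknown preference score $\theta_i>0$. A query is a set $S$ of \emph{exactly} $l$ items. Its winner is $i\in S$ with probability $\theta_i/\sum_{j\in S}\theta_j$, independently of the past.

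Under \emph{top-$m$ feedback}, the answer is an ordered list of $m$ items of $S$, drawn by the same rule without replacement. Equivalently, the items of $S$ receive independent exponential times with rates $\theta_i$, and the $m$ earliest are \emph{listed} in order. The model of \cite{RLS18} is $m=1$.

Write $\theta_{[j]}(R)$ for the $j$-th largest score in a set $R$, and $\theta_{[j]}=\theta_{[j]}([n])$. Scores are scaled so that $\theta_{[1]}=1$; hard instances will be described before this scaling. We assume $1\le k\le n/2$, $1\le m<l\le n$, $\epsilon\in(0,1)$ and $\delta\in(0,1/4]$. Logarithms are natural.

\begin{problem}[PAC Top-$k$ Item Selection ($k$-IS)]\label{p1}
With probability at least $1-\delta$, return $k$ items whose scores are all at least $\theta_{[k]}-\epsilon$.
\end{problem}

\begin{problem}[Relative $k$-IS]\label{p2}
With probability at least $1-\delta$, return $k$ items whose scores are all at least $(1-\epsilon)\theta_{[k]}$.
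\end{problem}

Problem~\ref{p1} is the problem of \cite{RLS18}, except that we do not impose their RBC condition $\max_{i,j}\theta_i/\theta_j\le C$. A solution of Problem~\ref{p2} also solves Problem~\ref{p1}, and stays meaningful when $\theta_{[k]}$ is tiny. Let $\Ta$ and $\Tr$ be the sample complexities of the two problems: the infimum over correct algorithms of the supremum over instances of the expected number of queries.

Our bounds on the order of growth have absolute implied constants, and use
\[
H=n\log(k/\delta)+l\log l,\qquad m_*=\min\{m,\ m+n-k+1-l\}.
\]
For the exact constants we use $\phi(x)=x-1-\log x$ and, for $x>1$,
\[
a_l(x)=l\log\Big(1+\frac{x-1}l\Big)-\log x,\qquad b(x)=x\phi(1/x),\qquad
G(x)=\frac{n\log(k/\delta)}{a_l(x)}+\frac{l\log n}{b(x)}.
\]
The bracket in \eqref{eq:sharp} is $G(\rho)$. We have $0<a_2(x)\le a_l(x)\le\phi(x)$ and $|a_l'(x)|\le1$. Hence $G(x)/G(\rho)\to1$ as $x\to\rho$, uniformly in $n,k,l,\delta$.

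In the \emph{asymptotic regime}, $m=1$, $\epsilon$ is fixed, $n\to\infty$, and $k,l,\delta$ depend on $n$ so that
\begin{equation}\label{eq:regime}
\delta\to0,\qquad k+\log(1/\delta)=o(n),\qquad\text{and either } l=o(n)\text{ or }k/\delta=n^{o(1)}.
\end{equation}

\section{Related Work}
The closest works are \cite{RLS18} and that of Saha and Gopalan \cite{SG19a}. For $k=1$, relative error and winner feedback, the latter proves the bounds $\Omega(\frac n{\epsilon^2}\log\frac1\delta)$ and $O(\frac n{\epsilon^2}\log\frac l\delta)$. It removes the $\log l$ only when queries smaller than $l$ are allowed, and it shows that top-$m$ feedback saves a factor $m$ up to logarithms. Our lower bound shows that the fixed query size has a real cost. The same authors obtain $O(\frac n{m\epsilon^2}\log\frac n\delta)$ for total ranking with additive error \cite{SG19b}. For $l=2$, the order $\frac n{\epsilon^2}\log\frac k\delta$ for Problem~\ref{p2} follows from \cite{RLS20}.

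Instance-dependent bounds, tight up to logarithmic factors, appear in \cite{CLM18,SG20}. Goldberger and Rudi \cite{GR26} find the exact constant for pairwise top-$k$ identification on a fixed instance as $\delta\to0$, a limit in which the terms $\log k$ and $l\log n$ disappear. Chierichetti et al.\ \cite{CGK26} give optimal bounds for learning a whole MNL when the query size is free.

Two results for independent observations are precursors of \eqref{eq:sharp}. Hassidim, Kupfer and Singer \cite{HKS20} find the worst case constant for PAC learning of one best arm, with a lower bound for elimination algorithms. Malloy and Nowak \cite{MN11} show that sequential and non-sequential support recovery are governed by $\log k$ and $\log n$ respectively, divided by Kullback--Leibler divergences in opposite directions. Both effects occur together in \eqref{eq:sharp}. We know of no earlier worst case constant for $k$-IS, even for $l=2$. Borrowed techniques are credited where they are used.

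\section{Lower Bound Analysis}
\subsection{Lower Bounds for the Two Problems}

\begin{theorem}[Lower bounds for every list size]\label{LB}
Let $\epsilon\le1/5$.
\begin{enumerate}
\item[(i)] $\Ta=\Omega(H/(m\epsilon^2))$, even if all score ratios are known to be at most $4$.
\item[(ii)] $\Tr=\Omega(H/(m_*\epsilon^2))$ if $m_*\ge1$, and $\Tr=\infty$ if $m_*\le0$.
\end{enumerate}
\end{theorem}

We use three-level instances as in \cite{KTAS12,SG19b}, and compare pairs of instances that differ in one score. One direction of the divergence gives the term $n\log(k/\delta)$, and the other gives the new term. The proof is in Section~\ref{pf:LB}.

\subsection{Lower Bound with Exact Constants}

\begin{theorem}[Sharp lower bound for the $k$-IS problem]\label{SLB}
Fix $\epsilon$ and let $m=1$. If $n\to\infty$, $\delta\to0$ and $k=o(n)$, then $\Ta\ge(1-o(1))G(\rho)$ for every choice of $l$. This remains true under the RBC condition with any fixed $C>\rho$.
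\end{theorem}

Bounding the two terms separately would only give their maximum. To get the sum, we consider a strong item that happens to behave like a weak one during a first phase, and behaves normally during a second. If the first phase is short, such bad luck is too likely to ignore. If the second is short, the algorithm cannot recover from it. The items are not independent, since they compete within each query. A supermodularity property of the MNL likelihood lets us add up the bad luck of the $k$ strong items nonetheless. The proof is in Section~\ref{pf:SLB}.

\section{Algorithms for the PAC Top-$k$ Item Selection}
Without the RBC condition, one very strong item can win almost every query that contains it. Our basic routine QuotaRace (QR, Algorithm~\ref{QR}) avoids this by retiring an item once it has used up a quota of listings. A similar cap on wins appears in \cite{RLS18}.

Call a query a \emph{duel} of $i$ and $j$ if it contains both and lists at least one. The item listed first wins the duel; this is the rank breaking of \cite{SG19a}. QR returns a tournament. An arc $j\to i$, read as ``$j$ beats $i$'', is \emph{wrong} if $\theta_i>e^\eta\theta_j$.

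\begin{algorithm}[ht]
\caption{QuotaRace$(Q,h,\eta,\beta)$}\label{QR}
\textbf{Input:} a pool $Q$ with $l\le|Q|\le128l$; $1\le h\le|Q|-l+1$; $\eta,\beta\in(0,1)$.\\
\textbf{Initialize:} $N\gets\lceil13\eta^{-2}\log(3/\beta)\rceil$; $M\gets512N$; all items of $Q$ are active.
\begin{algorithmic}[1]
\While{fewer than $h$ items are retired}
\State Query a uniformly random $l$-subset of the active items.
\State Retire every item that has now been listed $2M$ times.
\EndWhile
\State $F\gets$ the items listed at least $M$ times.
\State Orient each pair in $F$ by the majority of its first $N$ duels (arbitrarily if there is a tie or there are fewer than $N$ duels).
\State \Return this tournament on $F$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{race}
QR makes $O(\frac{|Q|}{m\eta^2}\log\frac3\beta)$ queries on every run, and $|F|\ge h$. Moreover:
\begin{enumerate}
\item[(i)] Any fixed pair of items carries a wrong arc with probability at most $\beta$.
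\item[(ii)] With probability at least $1-|Q|^2\beta$, $F$ contains every $i\in Q$ with $\theta_i\ge\theta_{[h]}(Q)$.
\item[(iii)] In a subtournament without wrong arcs, $\theta_i>e^{2\eta}\theta_j$ implies that $i$ has larger out-degree than $j$.
\end{enumerate}
\end{lemma}

The proof is in Section~\ref{pf:race}. Part (iii) is the round-robin argument of Ajtai et al.\ \cite{AFHN16}.

The factor $\log l$ in \cite{RLS18,SG19a} comes from asking that all comparisons of a good item within its group be accurate. Our algorithm QuotaKSelection (QKS, Algorithm~\ref{QKS}) queries large pools, but reads the results only inside random cells of 16 items. A constant $\beta$ then suffices, and the $\log l$ is paid once, on the last pool. The round schedule follows median elimination \cite{EMM02}. Removing items from either end is also done in \cite{CLM18,RLS20}.

\begin{algorithm}[ht]
\caption{QuotaKSelection$(R_0,k,\delta,\epsilon)$}\label{QKS}
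\textbf{Input:} a set $R_0$ of at least $k+l-1$ items.\\
\textbf{Initialize:} $R\gets R_0$; $Ans\gets\emptyset$; $\kappa\gets k$; $r\gets0$.
\begin{algorithmic}[1]
\While{$|R|>128l$}
\State $r\gets r+1$; $\eta_r\gets\epsilon/(8r^2)$; $t_r\gets\lceil384\log(4kr^2/\delta)\rceil$.
\State The round is \emph{discarding} if $\kappa\le|R|/2$, and \emph{accepting} otherwise.
\For{$t_r$ independent repetitions}
\State Draw $\lfloor|R|/16\rfloor$ disjoint cells of 16 items from $R$, uniformly at random.
\State Group the cells into pools of between $4l$ and $8l$ cells.
\State Run QR$(Q,|Q|-l+1,\eta_r,2^{-15})$ on each pool $Q$.
\State In each cell contained in the returned set $F$, mark one item whose out-degree within the cell is smallest (if discarding) or largest (if accepting).
\EndFor
\State $D\gets$ the $\lceil|R|/64\rceil$ items marked most often in this round; $R\gets R\setminus D$.
\If{the round is accepting} $Ans\gets Ans\cup D$; $\kappa\gets\kappa-|D|$.
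\EndIf
\EndWhile
\State Run QR$(R,\kappa,\epsilon/4,\delta/(4|R|^2))$.
\State \Return $Ans$ together with the $\kappa$ items of largest out-degree.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Theoretical performance of QKS]\label{UB}
On every run, QKS makes
\[
O\Big(\frac{|R_0|\log(k/\delta)+l\log l}{m\epsilon^2}\Big)
\]
queries. With probability at least $1-\delta$, the $k$ returned items have scores at least $(1-\epsilon)\theta_{[k]}(R_0)$.
\end{theorem}

The proof is in Section~\ref{pf:UB}. QKS covers $l\le n-k+1$. Two short reductions in Section~\ref{pf:cor} handle longer lists and give the following.

\begin{corollary}[Sample complexity of the two problems]\label{tight}
Let $\epsilon\le1/5$. Then $\Ta=\Theta(H/(m\epsilon^2))$. Also, $\Tr=\Theta(H/(m_*\epsilon^2))$ if $l\le n-k+m$, and $\Tr=\infty$ otherwise.
\end{corollary}

Thus the lower bound of \cite{RLS18} is tight exactly when $l\log l=O(n\log(k/\delta))$. This includes every $l\le n/\log n$.

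\section{An Algorithm with Exact Constants}
The constants in QKS are large. DebtEliminationKSelection (DEKS, Algorithm~\ref{DEKS}) therefore calls it only after all but a small fraction of the items are gone. In this section $m=1$ and $q=1-\epsilon$.

Each item carries a \emph{debt}. This is Wald's sequential log-likelihood ratio \cite{Wald45} for the hypothesis that the item wins with probability $1/l$, against the hypothesis that it wins with probability $x/(x+l-1)$. Whoever wins a query, the total debt grows by exactly $a_l(x)$. This bounds the length of the elimination on every instance. A top item is at risk only if many items are almost as good, and then a random sample contains enough of those. The use of a random sample as a fallback is from \cite{HKS20}.

The routine $\mathrm{Top}(S,u,t)$ queries the $l$-set $S$ a Poisson$(t)$ number of times. It returns the $u$ items with the most wins, breaking ties at random.

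\begin{algorithm}[ht]
\caption{DebtEliminationKSelection$(k,\delta,\epsilon,\gamma,\alpha)$}\label{DEKS}
\textbf{Input:} slack parameters $\gamma,\alpha\in(0,1)$ with $qe^{3\gamma}<1$.\\
\textbf{Initialize:} $x\gets e^{-2\gamma}\rho$; $c\gets qe^{6\gamma}/\phi(qe^{3\gamma})$; $R\gets[n]$; all debts are $0$.
\begin{algorithmic}[1]
\While{$|R|>\max\{\alpha n,l\}$}
\State Query a uniformly random $l$-subset $S$ of $R$.
\State Add $\log(1+\frac{x-1}l)$ to each debt in $S$, and subtract $\log x$ from the winner's debt.
\State Delete from $R$ the items with debt at least $\log(8k/\delta)$.
\EndWhile
\If{$l\log n\le\alpha n\log(k/\delta)$}\label{ln:test}
\State Add to $R$ a uniformly random $\lceil\alpha n\rceil$-subset of $[n]$.
\State \Return QKS$(R,k,\delta/4,1-e^{-\gamma})$.
\EndIf
\State If $|R|>128l$, shrink $R$ by the while loop of QKS$(R,k,\delta/4,\gamma)$.\label{ln:shrink}
\State Cover $R$ by $l$-sets $S_1,\dots,S_{128}\subseteq[n]$, and let $t\gets\sqrt{\log n\cdot\log(k/\delta)}$.
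\State $W\gets\bigcup_j\mathrm{Top}(S_j,\lfloor l/256\rfloor,lt)$.\label{ln:screen}
\State Add to $W$ a uniformly random $\lfloor l/2\rfloor$-subset of $[n]$, then pad $W$ to size $l$.\label{ln:sample}
\State \Return $\mathrm{Top}(W,k,cl\log n)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Theoretical performance of DEKS]\label{SUB}
For every $\epsilon\in(0,1)$ and $\xi>0$ there are $\gamma$ and $\alpha$ with the following property. In the asymptotic regime \eqref{eq:regime}, for all large $n$, DEKS solves Problem~\ref{p1} with at most $(1+\xi)G(\rho)$ expected queries on every instance. Consequently, by Theorem~\ref{SLB},
\[
\Ta=(1+o(1))\,G(\rho).
\]
\end{theorem}

The proof is in Section~\ref{pf:SUB}. For small $\epsilon$,
\[
G(\rho)=\frac{2+O(\epsilon)}{\epsilon^2}\Big(\frac l{l-1}\,n\log\frac k\delta+l\log n\Big).
\]
So lists of moderate length save a factor of up to about 2 over pairs, in line with the gains observed numerically in \cite{RLS18}. Very long lists are worse than pairs.

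\section{Conclusion}
We determined the order of the sample complexity of PAC top-$k$ selection under the MNL model for all list sizes and feedback lengths, with additive or relative error and without the RBC condition. For additive error and winner feedback we also found the exact leading constants in the regime \eqref{eq:regime}. We did not determine the constants outside that regime, for $m>1$, or for relative error. The results are theoretical, and we did not optimize the lower order terms for practical use.

\section{Proof of Theorem~\ref{LB}}\label{pf:LB}
We write $A+i=A\cup\{i\}$ and $A-i=A\setminus\{i\}$. The output of the algorithm is $\hat B$, and $\kl$ is the binary relative entropy.

\begin{lemma}\label{listing}
Let $i\in S$ and $|S|=l$. If $x\ge1$ and $\theta_i\le x\theta_j$ for all $j\in S-i$, then $i$ is listed with probability at most $xm/l$. If $x\le1$ and $\theta_i\ge x\theta_j$ for all $j\in S-i$, then $i$ is listed with probability at least $xm/l$.
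\end{lemma}
\begin{proof}
In the first case, a draw among $i$ and $u$ other items misses $i$ with probability at least $(1+x/u)^{-1}\ge(u/(u+1))^x$. The product over $u=l-1,\dots,l-m$ is $(1-m/l)^x\ge1-xm/l$. In the second case all these inequalities reverse.
\end{proof}

\noindent\textbf{Step 1: Change of measure.}
Let $\theta'$ be obtained from $\theta$ by multiplying $\theta_i$ by $x>0$. Consider a single MNL draw that picks $i$ with probability $p$ under $\theta$. The relative entropy of its law under $\theta$ with respect to its law under $\theta'$ is
\begin{equation}\label{eq:psi}
\psi_x(p):=\log(1+(x-1)p)-p\log x\le p\,\phi(x).
\end{equation}
Reveal each answer one draw at a time, and let $w_i$ count the listings of $i$. The chain rule and data processing, as in \cite[Lemma 1]{KCG16}, give
\begin{equation}\label{eq:com}
\kl(\PP_\theta(E),\PP_{\theta'}(E))\le\phi(x)\,\EE_\theta w_i
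\end{equation}
for any algorithm that stops almost surely and any event $E$ determined by its output. Also, if $u\ge1$, $p\ge1-\delta$ and $p'\le\delta/u$, then $\delta\le1/4$ gives
\begin{equation}\label{eq:kl}
\kl(p,p')\ge p\log(1/p')-\log2\ge\tfrac14\log(u/\delta).
\end{equation}

\noindent\textbf{Step 2: The instances.}
Let $s=1+5\epsilon\le2$ and $x=s^2$. Then $\phi(x)$ and $b(x)$ are at most $(x-1)^2/2\le113\epsilon^2$. For $D\subseteq[n-1]$, let $\PP_D$ refer to the instance with score $x$ on $D$, score $s$ on item $n$, and score $1$ elsewhere. Both $s-1$ and $x-s$ exceed $\epsilon x$. So the only correct output is $D+n$ if $|D|=k-1$, and $D$ if $|D|=k$. Consider a correct algorithm with at most $T<\infty$ expected queries on every instance.

\medskip\noindent\textbf{Step 3: The first term.}
Choose a $(k-1)$-set $A\subseteq[n-1]$ and then $i\in[n-1]\setminus A$, both uniformly. We always have $\PP_A(\hat B=A+n)\ge1-\delta$. Given $B=A+i$, the item $i$ is uniform in $B$, and the $k$ outputs $B-i+n$ are distinct errors under $\PP_B$. So the average of $\PP_{A+i}(\hat B=A+n)$ is at most $\delta/k$. The average of $\EE_Aw_i$ is at most $mT/(n-k)$. By \eqref{eq:com}, \eqref{eq:kl} and the convexity of $\kl$,
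\[
\tfrac14\log(k/\delta)\le\phi(x)\,mT/(n-k).
\]

\noindent\textbf{Step 4: The second term.}
Fix $A$. The $n-k$ outputs $A+i$ with $i\in[n-1]\setminus A$ are distinct errors under $\PP_A$, so one of them has probability at most $\delta/(n-k)$. Under $\PP_{A+i}$ that output has probability at least $1-\delta$. Apply \eqref{eq:com} in the opposite direction, together with Lemma~\ref{listing}:
\begin{equation}\label{eq:second}
\tfrac14\log\frac{n-k}\delta\le\phi(1/x)\,\EE_{A+i}w_i\le b(x)\,mT/l.
\end{equation}
Since $n-k\ge n/2$ and $(n-k)/\delta\ge l$, Steps 3 and 4 prove (i). They also prove (ii) when $m_*=m$.

\medskip\noindent\textbf{Step 5: Relative error with long lists.}
Let $l>n':=n-k+1$. Repeat Step 4, but give the items of $A$ a large score $K$. The correct outputs for Problem~\ref{p2} are still $A+n$ and $A+i$. Every query contains $u\ge l-n'$ items of $A$. These precede all its other items, except with probability at most $xn^2/K$. By Lemma~\ref{listing} applied to the other $l-u$ items, $i$ is listed with probability at most
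\[
\frac{xn^2}K+\frac{x(m-u)^+}{l-u}\le\frac{xn^2}K+\frac{x(m_*)^+}{n'}.
\]
Letting $K\to\infty$, the bound \eqref{eq:second} becomes $\frac14\log\frac{n-k}\delta\le b(x)(m_*)^+T/n'$. This is impossible if $m_*\le0$. Otherwise it proves (ii), because $n'\log\frac{n-k}\delta=\Omega(H)$.\qed

\section{Proof of Theorem~\ref{SLB}}\label{pf:SLB}
Fix $x>\rho$ and $\gamma\in(0,1/4)$. In this section $\PP_D$ refers to the instance with score $x$ on $D\subseteq[n]$ and score $1$ elsewhere. If $|B|=k$, the only correct output under $\PP_B$ is $B$. Put
\[
T_1=\Big\lfloor(1-2\gamma)\frac{n\log(k/\delta)}{a_l(x)}\Big\rfloor,\qquad
T_2=\Big\lfloor(1-2\gamma)\frac{l\log n}{b(x)}\Big\rfloor.
\]
Suppose that, for infinitely many $n$, a correct algorithm makes at most $(1-\gamma)(T_1+T_2)$ expected queries on each of these instances. We derive a contradiction. The theorem then follows by letting $\gamma\downarrow0$ and $x\downarrow\rho$.

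\emph{Phase 1} consists of the first $T_1$ queries and \emph{phase 2} of the next $T_2$. A phase is cut short if the algorithm stops. Let $\LL(D)$ be the product, over the queries of phase 1, of the probability of the observed winner in instance $D$. For $|A|=k-1$ and $i\notin A$, let $\QQ_{A,i}$ be the law of the run when phase 1 is answered from instance $A$ and all later queries from instance $A+i$.

In Steps 1--3 we fix $A$. The symbol $o_P$ refers to convergence in $\PP_A$-probability. All estimates are uniform in $A$.

\medskip\noindent\textbf{Step 1: Many items are not ruled out in phase 1.}
Define
\[
L_i=\log\frac{\LL(A)}{\LL(A+i)},\qquad J=\{i\notin A:\ L_i\le(1-\gamma)\log(k/\delta)\}.
\]
Consider a query $S$ with winning probabilities $p_i$ under $\PP_A$. It changes $\sum_{i\notin A}L_i$ by
\[
\sum_{i\in S\setminus A}\big[\log(1+(x-1)p_i)-\mathbf 1\{i\text{ wins}\}\log x\big],
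\]
which is at most $x$ in absolute value. The function $\psi_x$ is nonnegative and concave. So the conditional mean of this change is at most $\sum_{i\in S}\psi_x(p_i)\le l\psi_x(1/l)=a_l(x)$. Chebyshev's inequality for the martingale part gives $\sum_{i\notin A}L_i\le a_l(x)T_1+o_P(T_1)$.

Since $\EE_Ae^{-L_i}=1$, the negative part of $L_i$ has mean at most $1$. As $\log(k/\delta)\to\infty$, we get
\[
\sum_{i\notin A}L_i^+\le(1-2\gamma+o_P(1))\,n\log(k/\delta).
\]
Now $\frac{1-2\gamma}{1-\gamma}\le1-\gamma$ and $k=o(n)$. Hence $|J|\ge(\gamma-o_P(1))n$.

\medskip\noindent\textbf{Step 2: Phase 2 does not expose a strong item.}
We use a truncated second moment argument. Let $Z_i$ be the likelihood ratio process of $\QQ_{A,i}$ to $\PP_A$ during phase 2. It starts at $1$, and each query multiplies it by
\[
r_i=\frac{x^{\mathbf 1\{i\text{ wins}\}}}{1+(x-1)p_i},
\]
where $p_i=0$ if $i$ is not queried. Let $C_i$ be the event that $Z_i$ exceeds $n^{1-\gamma}$ at some time in phase 2.

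Under $\QQ_{A,i}$, item $i$ wins a query with probability at most $x/l$. By \eqref{eq:psi}, $\log r_i$ has conditional mean at most $(x/l)\phi(1/x)=b(x)/l$. Its conditional variance is at most $x(\log x)^2/l$. The conditional means add up to at most $(1-2\gamma)\log n$. Kolmogorov's maximal inequality for martingales therefore gives
\begin{equation}\label{eq:cross}
\QQ_{A,i}(C_i)\le\frac{T_2\,x(\log x)^2/l}{\gamma^2\log^2n}=o(1).
\end{equation}

Freeze $Z_i$ when it first exceeds $n^{1-\gamma}$, and let $\tilde Z_i$ be its value at the end of phase 2. Given phase 1, $\tilde Z_i$ has $\PP_A$-mean $1$, and $\tilde Z_i\le xn^{1-\gamma}$. For $i\ne j$, the conditional $\PP_A$-mean of $r_ir_j$ is
\[
\frac{1+(x-1)(p_i+p_j)}{(1+(x-1)p_i)(1+(x-1)p_j)}\le1.
\]
So the product of two frozen processes is a supermartingale, and their conditional covariance is at most $0$. The set $J$ is determined by phase 1. Thus $\sum_{i\in J}\tilde Z_i$ has conditional mean $|J|$ and conditional variance at most $xn^{2-\gamma}$.

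Put $\hat Z_i=\tilde Z_i\mathbf 1\{C_i^c\}$. Then $\EE_A[\tilde Z_i-\hat Z_i]=\QQ_{A,i}(C_i)$. By \eqref{eq:cross} and Step 1,
\begin{equation}\label{eq:mass}
\sum_{i\in J}\hat Z_i\ge(\gamma-o_P(1))n,\qquad\max_i\hat Z_i\le n^{1-\gamma}.
\end{equation}

\noindent\textbf{Step 3: The algorithm often errs under $\QQ_{A,i}$.}
Let $Y=\sum_{j\in A}\LL(A-j)/\LL(A)$, so that $\EE_AY=k-1$. Let $E_A$ be the event that the algorithm stops by the end of phase 2 and $Y\le k/\sqrt\delta$. Markov's inequality gives $\PP_A(E_A)\ge\gamma-\sqrt\delta$. Define
\[
E_{A,i}=E_A\cap\{i\in J\}\cap\{\hat B\ne A+i\}.
\]
At most one $i$ satisfies $\hat B=A+i$. So \eqref{eq:mass} yields
\begin{equation}\label{eq:Qerr}
\sum_{i\notin A}\QQ_{A,i}(E_{A,i})\ge\EE_A\Big[\mathbf 1\{E_A\}\Big(\sum_{i\in J}\hat Z_i-n^{1-\gamma}\Big)\Big]\ge(\gamma^2-o(1))n.
\end{equation}

\noindent\textbf{Step 4: Back to the true instances.}
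Let $j\in D$. Each query $S\ni j$ contributes to $\LL(D-j)/\LL(D)$ the factor $x^{-\mathbf 1\{j\text{ wins}\}}z/(z-x+1)$, where $z$ is the total score of $S$ in instance $D$. Other queries contribute $1$. The factor decreases in $z$, which gives the supermodularity inequality
\[
\frac{\LL(A+i-j)}{\LL(A+i)}\le\frac{\LL(A-j)}{\LL(A)}\qquad(j\in A).
\]
For $|B|=k$ let $\Sigma_B=\sum_{j\in B}\LL(B-j)$. On the event $E_{A,i}$ we obtain
\[
\frac{\Sigma_{A+i}}{\LL(A+i)}\le e^{L_i}+Y\le\Gamma:=(k/\delta)^{1-\gamma}+k/\sqrt\delta.
\]
The density of $\PP_{A+i}$ with respect to $\QQ_{A,i}$ is $\LL(A+i)/\LL(A)$. Therefore, using \eqref{eq:Qerr},
\begin{align*}
\binom nk\delta
&\ge\sum_{|B|=k}\sum_{i\in B}\EE_B\Big[\mathbf 1\{\hat B\ne B\}\frac{\LL(B-i)}{\Sigma_B}\Big]\\
&=\sum_{|A|=k-1}\sum_{i\notin A}\EE_{\QQ_{A,i}}\Big[\mathbf 1\{\hat B\ne A+i\}\frac{\LL(A+i)}{\Sigma_{A+i}}\Big]
\ge\binom n{k-1}\frac{(\gamma^2-o(1))n}{\Gamma}.
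\end{align*}
Since $n\binom n{k-1}\ge k\binom nk$, this gives $\gamma^2-o(1)\le\delta\Gamma/k=(\delta/k)^\gamma+\sqrt\delta$. The right side tends to $0$, a contradiction.\qed

\section{Proof of Lemma~\ref{race}}\label{pf:race}
We use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever reaches $y$ with probability at most $1/y$.

\begin{lemma}\label{count}
Let $U_t,V_t\in\{0,1\}$ be adapted to a filtration $(\mathcal F_t)$, and let $\lambda\in(0,1]$. Suppose that $\EE[V_t\mid\mathcal F_{t-1}]\ge\lambda\EE[U_t\mid\mathcal F_{t-1}]$ for all $t$. Then, for every $u>0$,
\[
\PP\Big(\exists t:\ \sum_{s\le t}U_s\ge u,\ \sum_{s\le t}V_s\le\lambda u/2\Big)\le e^{-\lambda u/20}.
\]
\end{lemma}
\begin{proof}
We have $(1+\lambda/2)^{U_t}2^{-V_t}\le1+\lambda U_t/2-V_t/2$, so the running product of the left sides is a supermartingale. On the event in question it reaches $(3/2)^{\lambda u}2^{-\lambda u/2}=(9/8)^{\lambda u/2}\ge e^{\lambda u/20}$.
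\end{proof}

\noindent\textbf{Step 1: Sample complexity.}
While QR runs, at least $|Q|-h+1\ge l$ items are active, so its queries are valid. Each query makes $m$ listings, and no item is listed more than $2M$ times. Thus there are at most $2M|Q|/m$ queries. The retired items lie in $F$, so $|F|\ge h$.

\medskip\noindent\textbf{Step 2: Two couplings.}
Condition on the past, let $i$ and $j$ be active, and let $S$ be the next query. Give each item $y$ the time $X_y/\theta_y$, where the $X_y$ are independent standard exponentials. We claim that
\begin{align}
\PP(i\text{ is listed})&\ge\PP(j\text{ is listed})\quad\text{if }\theta_i\ge\theta_j,\label{eq:mono}\\
\PP(i\text{ and }j\text{ duel})&\ge\PP(j\text{ is listed})/256\quad\text{always}.\label{eq:duel}
\end{align}
For \eqref{eq:mono}, exchange the labels $i$ and $j$ in both $S$ and $X$. This preserves the law. Item $i$ now takes the place of $j$ with a time that is no larger. If $i$ was in $S$, then $j$ takes its place with a time that is no smaller. So if $j$ was listed before, $i$ is listed now.

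For \eqref{eq:duel}, condition on $j\in S$. If $i\notin S$, replace a uniformly chosen member of $S-j$ by $i$. The result is uniform among the possible queries that contain both items. If $j$ was listed before the replacement, then $i$ or $j$ is listed after it. Hence $\PP(\text{duel}\mid i,j\in S)\ge\PP(j\text{ is listed}\mid j\in S)$. Finally, $\PP(i\in S\mid j\in S)\ge(l-1)/(128l)\ge1/256$.

\medskip\noindent\textbf{Step 3: Part (i).}
Suppose that $i,j\in F$. Both are active until one of them is listed for the $M$-th time. Apply Lemma~\ref{count} to the queries made while both are active, with $u=M$ and $\lambda=1/256$. Here $V_t$ indicates a duel, and $U_t$ indicates a listing of one fixed item of the two. A union bound over that item shows that the event ``$i,j\in F$ and they have fewer than $N$ duels'' has probability at most $2e^{-N/10}\le2\beta/3$.

Whether a query containing $i$ and $j$ is a duel depends only on the smaller of their two times and on the times of the other items. Which of two independent exponentials is smaller is independent of their minimum. So the successive duels are independent trials that $i$ wins with probability $\theta_i/(\theta_i+\theta_j)$; we extend the sequence by fresh trials after QR stops. If $\theta_i>e^\eta\theta_j$, this probability is at least $\frac12+\frac12\tanh(\eta/2)\ge\frac12+\eta/5$. By Hoeffding's inequality, $i$ fails to win a strict majority of the first $N$ trials with probability at most $e^{-2N\eta^2/25}\le\beta/3$. This proves (i).

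\medskip\noindent\textbf{Step 4: Part (ii).}
Let $\theta_i\ge\theta_j$. Apply Lemma~\ref{count} to the listings of $j$ and of $i$ while both are active, with $u=2M$ and $\lambda=1$, as \eqref{eq:mono} allows. The probability that $j$ retires and $i\notin F$ is at most $e^{-M/10}\le\beta$. Take a union bound over the pairs. At least $h$ items retire, so one of them has score at most $\theta_{[h]}(Q)$. This proves (ii).

\medskip\noindent\textbf{Step 5: Part (iii).}
Since no arc is wrong, $i\to j$. If $j\to y$, then $\theta_y\le e^\eta\theta_j<e^{-\eta}\theta_i$, so $i\to y$ as well.\qed

\section{Proof of Theorem~\ref{UB}}\label{pf:UB}
\textbf{Step 1: The calls are valid.}
In each round there are at least $8l$ cells, so the pools can be formed. Also $|D|\le|R|/32$. We check that $1\le\kappa\le|R|-l+1$ is preserved. An accepting round leaves $|R|-\kappa$ unchanged and has $|D|<\kappa$. A discarding round has $|R|-|D|-\kappa\ge\frac{15}{32}|R|>l$.

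\medskip\noindent\textbf{Step 2: Every item of $D$ has many marks.}
In each pool at most $l-1$ items lie outside $F$, so at least three quarters of its cells receive a mark. Each repetition thus makes at least $\frac34\lfloor|R|/16\rfloor\ge|R|/32$ marks. Suppose that $g$ items are marked at least $t_r/64$ times. Then $t_r|R|/32\le gt_r+|R|t_r/64$, so $g\ge|R|/64$. Hence every item of $D$ has at least $t_r/64$ marks.

\medskip\noindent\textbf{Step 3: Protected items have few marks.}
Call $j$ a \emph{witness} for $i$ if $\theta_j<e^{-2\eta_r}\theta_i$ in a discarding round, or if $\theta_j>e^{2\eta_r}\theta_i$ in an accepting round. Call $i$ \emph{protected} if it has at least $|R|/3$ witnesses in $R$. By Lemma~\ref{race}(iii), $i$ can be marked only if its cell contains no witness or contains a wrong arc. By Lemma~\ref{race}(i), a protected item is therefore marked in one repetition with probability at most
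\[
(2/3)^{15}+\tbinom{16}2\,2^{-15}<1/128.
\]
By Step 2 and the Chernoff bound, it lies in $D$ with probability at most $e^{-t_r/384}\le\delta/(4kr^2)$.

\medskip\noindent\textbf{Step 4: Correctness.}
Let $\tau$ and $\tau'$ be the values of $\theta_{[\kappa]}(R)$ before and after round $r$. We claim that, with probability at least $1-\delta/(4r^2)$, both $\tau'$ and all scores accepted in this round are at least $e^{-2\eta_r}\tau$. Call an item \emph{low} if its score is below $e^{-2\eta_r}\tau$. There are three cases.
\begin{itemize}
\item The round is discarding and at least $|R|/3$ items are low. Then the top $\kappa\le k$ items are protected. If none of them is in $D$, then $\tau'=\tau$.
\item The round is discarding and fewer than $|R|/3$ items are low. Then at least $\frac23|R|-|D|\ge\kappa$ items that are not low remain.
\item The round is accepting. Then each low item has at least $\kappa>|R|/2$ witnesses, and there are at most $|R|-\kappa<k$ low items. If none of them is in $D$, the accepted scores are as claimed. Also $\tau'\ge\tau$, since $|R|$ and $\kappa$ drop by the same amount.
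\end{itemize}
The claim follows from Step 3. We have $\sum_r2\eta_r<\epsilon/2$ and $\sum_r\delta/(4r^2)<\delta/2$. So, with probability at least $1-\delta/2$, the scores in $Ans$ and the final value of $\theta_{[\kappa]}(R)$ are at least $e^{-\epsilon/2}\theta_{[k]}(R_0)$.

By Lemma~\ref{race}(i) and (ii), with probability at least $1-\delta/2$ the last tournament has no wrong arc and contains the top $\kappa$ items of $R$. By (iii), the items selected from it then have scores at least $e^{-\epsilon/2}\theta_{[\kappa]}(R)$. Correctness follows from $e^{-\epsilon}\ge1-\epsilon$.

\medskip\noindent\textbf{Step 5: Sample complexity.}
Round $r$ starts with at most $(63/64)^{r-1}|R_0|$ items. By Lemma~\ref{race}, the while loop makes
\begin{equation}\label{eq:loop}
O\Big(\sum_{r\ge1}\Big(\frac{63}{64}\Big)^{r}\frac{|R_0|r^4}{m\epsilon^2}\log\frac{4kr^2}\delta\Big)=O\Big(\frac{|R_0|}{m\epsilon^2}\log\frac k\delta\Big)
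\end{equation}
queries. The last call makes $O(\frac l{m\epsilon^2}\log\frac l\delta)$ queries, and $l\le|R_0|$.\qed

\section{Proof of Corollary~\ref{tight}}\label{pf:cor}
By Theorems~\ref{LB} and~\ref{UB}, only the upper bounds for $l>n':=n-k+1$ remain.

\medskip\noindent\textbf{Relative error.}
Suppose that $m_*=m-(l-n')\ge1$; note that $m_*<n'$. To simulate a query of size $n'$ with top-$m_*$ feedback, pad it with $l-n'$ other items, delete these from the answer, and keep the first $m_*$ entries. The description by exponential times shows that the simulation is exact. Now run QKS with $(n',m_*)$ in place of $(l,m)$.

\medskip\noindent\textbf{Additive error.}
Here $l-1>n/2$, so $H=\Omega(n\log(n/\delta))$. The pivot method of \cite{SG19b} is therefore sufficient, and we include the argument for completeness. Run QKS$([n],1,\delta/2,1/2)$. With probability at least $1-\delta/2$ it returns an item $v$ with $\theta_v\ge1/2$.

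Let $N=\lceil41\epsilon^{-2}\log(8n/\delta)\rceil$. Cover $[n]$ by two $l$-sets that contain $v$, and query each of them $\lceil4Nl/m\rceil$ times. By Lemma~\ref{listing} and the Chernoff bound, $v$ is listed at least $N$ times in each set, except with probability $2e^{-N/4}\le\delta/4$. Every other item then has at least $N$ duels with $v$.

Let $f(y)=y/(y+\theta_v)$. We know $f(\theta_v)=1/2$, and we estimate each other $f(\theta_i)$ from the first $N$ duels of $i$ and $v$. By Hoeffding's inequality, all estimates are within $\epsilon/9$, except with probability $\delta/4$. Since $f'\ge2/9$ on $[0,1]$, the $k$ items with the largest estimates have scores at least $\theta_{[k]}-\epsilon$. The total cost is $O(\frac n{m\epsilon^2}\log\frac n\delta)$.\qed

\section{Proof of Theorem~\ref{SUB}}\label{pf:SUB}
Throughout, $n$ is large. Constants in $\Omega(\cdot)$ may depend on $\epsilon$, $\gamma$ and $\alpha$, but not on the instance. Call the lists \emph{short} if the test in line~\ref{ln:test} holds, and \emph{long} otherwise. By \eqref{eq:regime}, short lists satisfy $l=o(n)$. Long lists satisfy $l\ge\alpha n/\log n$ and $k/\delta=n^{o(1)}$, and hence $\log(k/\delta)=o(t)$ and $t=o(\log n)$.

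\medskip\noindent\textbf{Step 1: Sample complexity.}
Each query of the first loop raises the total debt of all $n$ items by $a_l(x)$, and no debt ever exceeds $\log(8k/\delta)+\log x$. So this loop makes at most $(1+o(1))n\log(k/\delta)/a_l(x)$ queries.

For short lists, QKS receives between $\alpha n\ge k+l$ and $3\alpha n$ items, and $l\log l\le\alpha n\log(k/\delta)$. For long lists, line~\ref{ln:shrink} is active only if $128l<|R|\le\alpha n$. By Theorem~\ref{UB} and \eqref{eq:loop}, either call costs at most $K_\gamma\alpha n\log(k/\delta)$, where $K_\gamma$ depends only on $\gamma$. Line~\ref{ln:screen} has expected cost $128lt=o(l\log n)$. The expected total is thus at most
\[
\Big(\frac{1}{a_l(x)}+K_\gamma\alpha+o(1)\Big)n\log\frac k\delta+(c+o(1))\,l\log n.
\]
As $\gamma\to0$, we have $x\to\rho$ and $c\to q/\phi(q)=1/b(\rho)$. Choosing first $\gamma$ and then $\alpha$ small enough gives the bound $(1+\xi)G(\rho)$.

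\medskip\noindent\textbf{Step 2: The debt loop.}
Let $\tau=\theta_{[k]}$. If $\tau\le\epsilon$, every output is correct, so assume $\tau>\epsilon$. Call an item \emph{bad} if its score is below $q\tau$, and \emph{fair} if its score is at least $e^\gamma q\tau$. Since $q\tau\ge\tau-\epsilon$, an output without bad items is correct. Put $\sigma=\alpha\gamma q\epsilon/2$. Call the instance \emph{sparse} if it has at most $\sigma n$ fair items, and \emph{dense} otherwise.

Suppose that the instance is sparse and that $i\in R$ has $\theta_i\ge\tau$. While the loop runs, $|R|-1\ge\alpha n/2$. All scores are at most $1$, so the mean score in $R-i$ is at most
\[
e^\gamma q\tau+2\sigma/\alpha\le e^{2\gamma}q\tau=\tau/x.
\]
By Jensen's inequality, given the past and given that $i$ is queried, it wins with some probability $p\ge x/(x+l-1)$. The exponential of its debt is then multiplied by a factor whose mean is
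\[
\Big(1+\frac{x-1}l\Big)\Big(1-p+\frac px\Big)\le1.
\]
By Ville's inequality, $i$ is deleted with probability at most $\delta/(8k)$. So in a sparse instance the top $k$ items all survive with probability at least $1-\delta/8$.

\medskip\noindent\textbf{Step 3: Short lists.}
In a dense instance, the random sample contains at least $\sigma\alpha n/2\ge k$ fair items, except with probability $e^{-\Omega(n)}\le\delta/8$. This is Hoeffding's inequality for sampling without replacement. In a sparse instance, the top $k$ items are fair and Step 2 applies. In both cases QKS receives $k$ fair items with probability at least $1-\delta/8$. By Theorem~\ref{UB}, it then returns no bad item, except with probability $\delta/4$.

\medskip\noindent\textbf{Step 4: Long lists, the set $W$.}
We show that, with probability at least $1-\delta/2$, at least one of the following holds:
\begin{enumerate}
\item[(a)] $W$ contains at least $\sigma l/4$ fair items;
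\item[(b)] $W$ contains $k$ items with scores at least $e^{-2\gamma}\tau$.
\end{enumerate}
In a dense instance, line~\ref{ln:sample} gives (a), except with probability $e^{-\Omega(l)}=o(\delta)$.

Now let the instance be sparse. Since $k\le l$, all rounds in line~\ref{ln:shrink} are discarding. By Step 2 above and Step 4 of Section~\ref{pf:UB}, with probability at least $1-\delta/4$ the set $R$ still has $k$ items with scores at least $e^{-\gamma}\tau$ after that line. Call them \emph{key} items. Call an item \emph{light} if its score is below $e^{-2\gamma}\tau$.

In one call of Top in line~\ref{ln:screen}, the win counts $w_j$ are independent Poisson variables with means $\mu_j=t'\theta_j$, for some $t'\ge t$. For a key item $i$ and a light item $j$ in the same call,
\[
\PP(w_j\ge w_i)\le\EE\big[(\mu_i/\mu_j)^{(w_j-w_i)/2}\big]=e^{-(\sqrt{\mu_i}-\sqrt{\mu_j})^2}=e^{-\Omega(t)}.
\]
Fix for each key item one call that contains it. If (b) fails, some key item $i$ is not selected in its call, and that call selects at least $\lfloor l/256\rfloor-k\ge l/512$ light items. All of these have $w_j\ge w_i$. By Markov's inequality and a union bound, this has probability at most $512ke^{-\Omega(t)}=o(\delta)$.

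\medskip\noindent\textbf{Step 5: Long lists, the last call.}
Condition on $W$, and let $\bar\theta\le1$ be its mean score. The win counts are independent Poisson variables with means $c\theta_i\log n/\bar\theta$. We show that, under (a) or (b), a bad item is returned with probability $n^{-\Omega(1)}$. This is $o(\delta)$, so it completes the proof.

\emph{Suppose that (b) holds and (a) fails.} Then $\bar\theta\le e^\gamma q\tau+\sigma/4\le e^{2\gamma}q\tau$. Put
\[
z=\frac{ce^{-3\gamma}\tau\log n}{\bar\theta}\ge\frac{e^\gamma\log n}{\phi(qe^{3\gamma})}.
\]
For a Poisson variable $w$ with mean $yz$, the Chernoff bound gives $\PP(w\ge z)\le e^{-z\phi(y)}$ if $y\le1$, and $\PP(w\le z)\le e^{-z\phi(y)}$ if $y\ge1$. Bad items have $y\le qe^{3\gamma}$, so some bad item reaches $z$ with probability at most $n^{1-e^\gamma}$. The $k$ items in (b) have $y\ge e^\gamma$, so one of them fails to exceed $z$ with probability at most $ke^{-z\phi(e^\gamma)}=n^{-\Omega(1)}$. Outside these two events no bad item is returned.

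\emph{Suppose that (a) holds.} Put
\[
\mu=\frac{ce^\gamma q\tau\log n}{\bar\theta}\ge cq\epsilon\log n,\qquad
\zeta=\tfrac12\min\{1,\ cq\epsilon\,\phi(e^{-\gamma})\}.
\]
Fair items have mean at least $\mu$, and bad items have mean at most $e^{-\gamma}\mu$. Realize the random tie-breaking by adding an independent uniform variable in $[0,1)$ to each count. Choose a real $z$ such that a perturbed Poisson$(\mu)$ count is at least $z$ with probability exactly $n^{\zeta-1}$. This probability tends to $0$ and $\mu\to\infty$, so the central limit theorem gives $z\ge\lceil\mu\rceil$. A perturbed count can therefore reach $z$ only if the count itself is at least $\mu$.

At any integer $w\ge\mu$, the ratio of the Poisson$(e^{-\gamma}\mu)$ mass to the Poisson$(\mu)$ mass is
\[
e^{\mu(1-e^{-\gamma})-\gamma w}\le e^{-\mu\phi(e^{-\gamma})}\le n^{-2\zeta}.
\]
Poisson laws increase stochastically with their mean. So each bad item reaches $z$ with probability at most $n^{-1-\zeta}$, and some bad item does so with probability at most $n^{-\zeta}$. The number of fair items that reach $z$ is a sum of independent indicators with mean at least $\sigma ln^{\zeta-1}/4=n^{\zeta-o(1)}$. By Chebyshev's inequality, it is at least $k=n^{o(1)}$, except with probability $n^{-\Omega(1)}$. Outside these two events no bad item is returned.\qed

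\end{document}
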